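\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bt}{\overline{\tau}}
\newcommand{\bv}{\overline{v}}
\newcommand{\diag}{\mathsf{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Runaway Rates of Zeroing Prescribed Performance Control\\ for Euler--Lagrange Systems with Unknown Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroing transformations fade out the torque of a prescribed performance controller when the error leaves its funnel. They were proposed as a safe way to contain the error. We determine how fast the error can grow under such a controller, in the worst case over the unknown inertia matrix. The setting is set-point control of $n\ge2$ joints with common parameters and an odd, sign-preserving transformation, without gravity or persistent disturbance. For every such zeroing transformation, a velocity kick can start a self-sustained motion in which $n-1$ joints vibrate inside their position funnels and drive the last joint to infinity. The worst-case escape rate is infinite without friction. With viscous friction it is given by an exact formula, and vanishes precisely when the friction reaches an explicit critical value. For frictionless systems and transformations with tail $L/s$, we also find the exact growth rate of the kinetic energy and the critical value of $L$. The rates are approached on open sets of initial states by diagonal, periodic, real-analytic inertia matrices. Under a mild nondegeneracy condition, one scalar shared among the joints restores boundedness.
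\end{abstract}

\section{Introduction}\label{sec:intro}

A robot with limited torque can always be pushed out of its performance specification. A controller for safety-critical use therefore needs two guarantees: one for normal operation, and one for the motion that follows a violation.

Funnel control \cite{IRS} and prescribed performance control (PPC) \cite{BR} give the first guarantee with little knowledge of the plant. Under input saturation, one either imposes a feasibility condition that excludes violations \cite{HIR} or widens the funnel while the input saturates \cite{Berger,Gkesoulis}. Das and Jagtap \cite{DJ} keep the funnels fixed and extend a two-stage PPC law for Euler--Lagrange (EL) systems beyond them; see also \cite{LfD}. They offer two extensions. The \emph{saturation} transformation keeps applying full torque. The \emph{zeroing} transformation lets the torque decay to zero, and is recommended in \cite[Remark~3.5 and Section~4.4]{DJ} for halting a robot that works near people. That recommendation rests on a simulation and on an experiment with a velocity-controlled mobile robot. For a torque-controlled system, it leaves open whether zeroing contains the error and, if it does not, how fast the error can grow.

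The closest earlier results are the converse passivity theorems. Colgate and Hogan \cite{CH} showed that a non-passive linear system is destabilized by some passive environment. Stramigioli \cite{Stram} showed that a suitable passive environment can extract any prescribed amount of energy from a non-passive nonlinear system, and Khong and van der Schaft \cite{KS} proved input--output versions. These theorems attach an external system to the robot. Here nothing is attached: only the inertia matrix may be chosen, and every coordinate is subject to the same feedback. Linear energy growth is also known for geodesic flows perturbed by time-dependent potentials, following Mather (see \cite{GL}), but there the energy comes from external forcing.

In this paper, we compute the worst-case growth rates of the error and of the kinetic energy under zeroing. We consider $n\ge2$ identically controlled joints, a constant reference, and no gravity or persistent disturbance (Assumptions~\ref{as:plant} and~\ref{as:psi}). One vibrating joint can deliver any mean power below an explicit value $P$. Theorem~\ref{thm:x} shows that the worst-case escape rate is the largest speed at which the convexified drag of one joint is at most $(n-1)P$. Theorem~\ref{thm:E} treats frictionless systems and transformations with tail $L/s$, and finds the critical $L$ below which the velocity can be unbounded. The upper bounds are energy estimates. The main work is to show that they are sharp, by building an inertia matrix that locks $n-1$ joints into a nearly optimal vibration and passes their power to the remaining joint. Finally, Proposition~\ref{prop:fix} gives a modification that keeps the zeroing behavior and, for nondegenerate transformations, prevents runaway.

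\section{Preliminaries and Problem Formulation}\label{sec:prob}

\subsection{Notations}
We write $[1;n]=\{1,\dots,n\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $z\cdot z'$ is the scalar product. A dot above a symbol denotes a time derivative, and a prime on a function of one variable denotes its derivative. Functions of the phase $\theta$ have period one, and an integral without limits is taken over one period in $\theta$.

\subsection{System Definition}
Consider the EL system
\begin{equation}\label{eq:sys}
M(x)\ddot x+V(x,\dot x)+b\dot x=\tau,\qquad x\in\R^n,\quad n\ge2,
\end{equation}
where $V$ is the Coriolis and centrifugal vector generated by $M$, and $b\ge0$ is a viscous friction coefficient. We write $v=\dot x$ and $E=\frac12v^\top M(x)v$.

\begin{assumption}\label{as:plant}
The unknown matrix $M$ is smooth and symmetric, and its eigenvalues lie in an interval $[m_1,m_2]\subset(0,\infty)$ that depends on the plant but not on $x$. Gravity is absent or compensated, no disturbance acts after the initial time $t_0\ge0$, and $x_{ref}\equiv0$.
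\end{assumption}

Let $\mathcal M$ be the class of these inertia matrices. Let $\mathcal M_0\subset\mathcal M$ consist of those that are diagonal, real-analytic, and $2\pi$-periodic in every coordinate.

The controller of \cite{DJ}, with the same parameters at every joint, is
\begin{equation}\label{eq:con}
v_{r,i}=-\bv\,\Psi(\varepsilon_{x,i}),\qquad \tau_i=-\bt\,\Psi(\varepsilon_{v,i}),\qquad
\varepsilon_x=\frac{x}{\rho_x(t)},\qquad \varepsilon_v=\frac{v-v_r}{\rho_v(t)}.
\end{equation}
Here $\bv,\bt>0$, and $\rho_x(t)=e^{-\mu_xt}(p_x-q_x)+q_x$ with $p_x\ge q_x>0$ and $\mu_x>0$. The funnel $\rho_v$ is defined in the same way.

\begin{assumption}\label{as:psi}
The ratio $r:=\bv/q_v$ exceeds one. The function $\Psi\in C^1(\R)$ is odd and nondecreasing on $[-1,1]$, with $\Psi(1)=1$ and $0\le\Psi(s)\le1$ for all $s\ge0$.
\end{assumption}

The inequality $r>1$ follows from the Stage~I feasibility condition of \cite{DJ}. We call $\Psi$ a \emph{saturation} function if $\Psi(s)=1$ for $s\ge1$, and a \emph{zeroing} function if $\Psi(s)\to0$ as $s\to\infty$. Except in Remark~\ref{rem:sat}, $\Psi$ is a zeroing function. It may have compact support or decay arbitrarily slowly.

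The net torque on a joint with position $\xi$ and velocity $w$ is
\begin{equation}\label{eq:f}
f_t(\xi,w)=-\bt\,\Psi\Big(\frac{w+\bv\,\Psi(\xi/\rho_x(t))}{\rho_v(t)}\Big)-bw,
\qquad\text{and}\qquad \dot E=\sum_{i=1}^n v_if_t(x_i,v_i).
\end{equation}
Let $f$ be the same function with $q_x,q_v$ in place of $\rho_x,\rho_v$. Since $\Psi$ is continuous and has limits at $\pm\infty$,
\[
\eta(t):=\sup_{t'\ge t}\ \sup_{\xi,w}|f_{t'}(\xi,w)-f(\xi,w)|\to0\qquad(t\to\infty).
\]
The actuator does positive work only when $w$ lies between zero and the reference velocity. Hence
\begin{equation}\label{eq:basic}
wf_t(\xi,w)\le\bt\,\bv\,|\Psi(\xi/\rho_x(t))|-bw^2,\qquad
wf_t(\xi,w)\le0\ \text{ if } |w|\ge\bv\text{ or }\xi w\ge0,
\end{equation}
and likewise for $f$. In particular, $\dot E\le n\bt\,\bv$, so all solutions exist for all $t\ge t_0$.

\subsection{Problem Statement}
\begin{problem}\label{prob}
For the closed loop \eqref{eq:sys}--\eqref{eq:con}, determine
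\[
R_x:=\sup\ \limsup_{t\to\infty}\frac{\|x(t)\|_\infty}{t},\qquad
R_E:=\sup\ \limsup_{t\to\infty}\frac{E(t)}{t},
\]
where the suprema range over all $M\in\mathcal M$, all initial times, and all initial states.
\end{problem}

Error containment would require $R_x=0$. Our lower bounds hold in a strong sense. We say that a plant \emph{exhibits} a behavior if there are $T\ge0$ and a nonempty open set $\mathcal O\subset(-q_x,q_x)^n\times\R^n$ such that every solution starting in $\mathcal O$ at a time $t_0\ge T$ has that behavior. The position then starts inside its funnel, and only the velocity has been disturbed, possibly by a large amount.

\section{Worst-Case Plant Design and Theoretical Analysis}\label{sec:main}

We first quantify the power available from one joint. The worst-case plant is then designed in two stages: Stage~I selects a stable vibration that delivers almost this power, and Stage~II realizes it by an inertia matrix.

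\subsection{Pumping Power}
Suppose a joint makes a short stroke near $\xi$ with velocity $w_-<0$ and returns with velocity $w_+>0$. The mean power of the net torque, and its supremum, are
\begin{equation}\label{eq:P}
J(\xi,w_-,w_+)=\frac{f(\xi,w_+)-f(\xi,w_-)}{1/w_+-1/w_-},\qquad
P:=\sup_{\xi\in\R,\ w_-<0<w_+}J(\xi,w_-,w_+).
\end{equation}
Define also
\begin{equation}\label{eq:const}
b^*:=\frac{\bt}{q_v}\ \sup_{0\le s_-<r,\ s_+>s_-}\frac{\Psi(s_-)-\Psi(s_+)}{s_+-s_-},\qquad
\Lambda:=\max_{0\le s\le r}(r-s)\Psi(s).
\end{equation}
Then $r-1\le\Lambda\le r$. The constant $b^*$ is finite because $\Psi$ is bounded and $C^1$. Taking $s_-=1$ and $s_+$ large shows that $b^*>0$.

\begin{lemma}\label{lem:P}
The pumping power has the following properties.
\begin{itemize}
\item[(i)] $0\le P\le\bt\,\bv$, and $P>0$ if and only if $b<b^*$.
\item[(ii)] If $b=0$, then $P=\max_{\xi,w}wf(\xi,w)=\bt q_v\Lambda$.
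\item[(iii)] For every $P'>P$, there is a bounded $U\in C^1(\R)$ with $wf(\xi,w)+U'(\xi)w\le P'$ for all $\xi,w$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $f(-\xi,-w)=-f(\xi,w)$, it suffices to consider $\xi\ge0$. Put $\sigma=r\Psi(\xi/q_x)$, which takes every value in $[0,r]$.

(i) The number $J$ is a convex combination of the two values $w_\pm f(\xi,w_\pm)$, and $J\to0$ as $w_+\to0$. With \eqref{eq:basic}, this gives the bounds. For $s_\pm=\sigma+w_\pm/q_v$, the numerator of $J$ is
\[
\bt\big(\Psi(s_-)-\Psi(s_+)\big)-bq_v(s_+-s_-).
\]
It can be positive only if $0<s_-<r$. Conversely, every pair $(s_-,s_+)$ in \eqref{eq:const} arises from some $\sigma\in(s_-,\min\{r,s_+\})$. This proves the equivalence.

(ii) For $w=q_v(s-\sigma)$, we have $wf=\bt q_v(\sigma-s)\Psi(s)$, which is positive only if $0<s<\sigma$. Its maximum is therefore $\bt q_v\Lambda$, attained at some $(\xi,w_-)$ with $w_-<0$. This maximum bounds $J$. As $w_+\to\infty$, the zeroing property gives $f(\xi,w_+)\to0$, so $J\to w_-f(\xi,w_-)$.

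(iii) Let $U$ be even, with $U(0)=0$ and
\[
U'(\xi)=\max\Big\{0,\ \sup_{w<0}\big(P'/w-f(\xi,w)\big)\Big\},\qquad \xi\ge0.
\]
The right side is at most $\bt$. It is continuous, because the functions $f(\cdot,w)$ are equicontinuous. By \eqref{eq:basic}, it vanishes when $\bt\,\bv\,\Psi(\xi/q_x)\le P'$, hence for small and for large $\xi$. Thus $U$ is bounded and $C^1$. The required inequality holds by definition for $w\le0$. For $w>0$, it reads $U'(\xi)\le P'/w-f(\xi,w)$. The right side is nonnegative by \eqref{eq:basic}. It is at least $P'/w_--f(\xi,w_-)$ for every $w_-<0$, because $J(\xi,w_-,w)\le P'$.
\end{proof}

Part (ii) explains the danger of zeroing. A slow inward stroke receives full torque and a fast outward stroke meets almost none, so the \emph{peak} power of the actuator can be approached as a \emph{mean} power. This resembles self-excitation by friction that falls with speed \cite{DH}. The function $U$ is a storage function in the sense of Willems \cite{Willems}.

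\subsection{Stage I: A Stable Pumping Cycle}
The vibration will have velocity $z\cdot Y'(\theta)$, where $Y$ is a closed plane curve and $z\in\R^2$ changes little over one period. In the next lemma, (a) will make the inertia positive, (b) will confine $z$, and (c) gives the power.

\begin{lemma}\label{lem:cycle}
Let $0<P'<P$. There are $\xi\in(0,q_x)$, a pair $Y=(y,h)$ of trigonometric polynomials, and a closed square $B\subset\R^2$ such that, with $u=f(\xi,\cdot)$ and $W=(-h,y)$:
\begin{itemize}
\item[(a)] $a:=yh'-hy'$ is everywhere positive;
\item[(b)] on each side of $B$, the field $F(z):=\int W\,u(z\cdot Y')$ has strictly positive inward component;
\item[(c)] $\Pi(z):=\int(z\cdot Y')\,u(z\cdot Y')>P'$ for all $z\in B$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: Four velocities.}
Choose $\xi\ge0$ and $w_\pm$ with $J(\xi,w_-,w_+)>P'$. The value $J$ depends on $\xi$ only through $\Psi(\xi/q_x)$, continuously, and $\Psi((0,1))$ is dense in $[0,1]$. So we may take $\xi\in(0,q_x)$. We claim that there are $w_1,w_2<0$ with
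\begin{equation}\label{eq:w12}
u(w_1)<0<u(w_2),\qquad u'(w_1)<0,\qquad u'(w_2)<0.
\end{equation}
Indeed, $u(w_-)<u(w_+)\le0$, whereas $u\ge0$ on $(-\infty,-\bv]$. The mean value theorem, applied between $w_-$ and the largest zero of $u$ below it, gives $w_1$. For $w_2$, choose $s\in(-1,0)$ with $\Psi(s)<0<\Psi'(s)$ and set $w_2=q_vs-\bv\,\Psi(\xi/q_x)$.

\textbf{Step 2: The function $y$.}
For small $\delta>0$, let $\varphi$ be a smooth, even, periodic function that equals
\[
w_1\text{ on }[0,\delta^2],\qquad w_2\text{ on }[2\delta^2,\delta],\qquad
w_-\text{ on }[2\delta,\alpha-\delta],\qquad w_+\text{ on }[\alpha+\delta,\tfrac12].
\]
In the gaps, use rescaled copies of a fixed smooth monotone step. By the intermediate value theorem, $\int\varphi=0$ for some $\alpha=\frac{w_+}{2(w_+-w_-)}+O(\delta)$. For this $\alpha$ and small $\delta$,
\begin{equation}\label{eq:meanpower}
\int\varphi\,u(\varphi)=J(\xi,w_-,w_+)+O(\delta)>P'.
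\end{equation}
Set $y(\theta)=\int_0^\theta\varphi$. This function is odd and periodic. Since $\varphi$ changes sign once on $[0,\frac12]$, $y$ is negative on $(0,\frac12)$ and has simple zeros at both ends. Hence $y=-A\sin2\pi\theta$, where $A$ is smooth, even, periodic and positive. The even function $h_0=A\cos2\pi\theta$ satisfies $yh_0'-h_0y'=2\pi A^2>0$.

\textbf{Step 3: The function $h$.}
Consider the linear functionals
\[
I_0(h)=\int h\,u(\varphi),\qquad I_1(h)=-\int h\,\varphi\,u'(\varphi),\qquad I_2(h)=\int y\,h'\,u'(\varphi).
\]
If $h$ is even, then $y\,u(\varphi)$, $y\varphi\,u'(\varphi)$ and $hh'u'(\varphi)$ are odd and integrate to zero. At $z^0=(1,0)$, we therefore have
\begin{equation}\label{eq:lin}
F(z^0)=(-I_0(h),0),\qquad \frac{\partial F}{\partial z}(z^0)=\diag\big(I_1(h),I_2(h)\big).
\end{equation}

Let $\beta_2$ be smooth, even and periodic, nonincreasing on $[0,\frac12]$, equal to $1$ on $[0,\delta/2]$, and equal to $0$ on $[\delta,\frac12]$. Define $\beta_1$ in the same way with $\delta^2$ in place of $\delta$. For $j=1,2$, we have $y\beta_j'\ge0$ and $\beta_jy'\le0$. Consequently,
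\[
h=h_0+\alpha_1\beta_1+\alpha_2\beta_2
\]
satisfies (a) for all $\alpha_1,\alpha_2\ge0$.

On the support of $\beta_1$, we have $\varphi=w_1$. By \eqref{eq:w12}, the numbers $I_0(\beta_1)$, $I_1(\beta_1)$ and $I_2(\beta_1)$ are all negative. On the support of $\beta_2$, we have $\varphi=w_2$ outside a set of measure $O(\delta^2)$ on which $\beta_2'=0$. Since $\int\beta_2\ge\delta$, for small $\delta$ we obtain
\begin{gather*}
I_0(\beta_2)=u(w_2)\int\beta_2+O(\delta^2)>0,\qquad
I_1(\beta_2)=-w_2u'(w_2)\int\beta_2+O(\delta^2)<0,\\
I_2(\beta_2)=u'(w_2)\int y\beta_2'<0.
\end{gather*}
Fix such a $\delta$, and determine $\alpha_2$ from $\alpha_1$ by the equation $I_0(h)=0$. Then $\alpha_2\to\infty$ as $\alpha_1\to\infty$. For large $\alpha_1$, both coefficients are positive and $I_1(h),I_2(h)<0$.

\textbf{Step 4: The square.}
By \eqref{eq:lin}, the $C^1$ field $F$ vanishes at $z^0$, and its Jacobian there is diagonal with negative entries. Thus (b) holds on every sufficiently small square centered at $z^0$ with sides parallel to the axes. By \eqref{eq:meanpower}, so does (c). Fix one such square $B$. Conditions (a)--(c) persist under small $C^1$ perturbations of $Y$, so $Y$ can be replaced by a pair of trigonometric polynomials.
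\end{proof}

\subsection{Stage II: The Inertia Matrix}
Take $\xi,Y,B$ from Lemma~\ref{lem:cycle} and put $Z=Y'/a$. Then $\det(Y,Z)=1$, and differentiation gives $\det(Y,Z')=0$. With the periodic analytic function $c=\det(Z,Z')$, it follows that
\begin{equation}\label{eq:YZ}
Z'=-cY,\qquad W\cdot Y=0,\qquad W\cdot Z=1.
\end{equation}
The plant has three further parameters: a scale $\lambda>0$, a length $\ell=2\pi/N$ with $N\in\N$, and a positive trigonometric polynomial $g$ with $\int g=1$. Introduce coordinates
\[
\zeta_i=x_i-\xi\quad(i\in[1;n-1]),\qquad x_n=\ell\int_0^\theta g.
\]
Fix a positive integer $\kappa$ with $\kappa^2\ge2(n-1)\max|c|$, and define
\begin{equation}\label{eq:M}
M=\lambda\,\diag\Big(\frac1{a(\theta)},\dots,\frac1{a(\theta)},\frac{K}{\ell^2g(\theta)^2}\Big),\qquad
K=1-\frac{c(\theta)}{\kappa^2}\sum_{i<n}\sin^2(\kappa\zeta_i).
\end{equation}
We have $\frac12\le K\le\frac32$, and adding $2\pi$ to $x_n$ adds $N$ to $\theta$. Therefore $M\in\mathcal M_0$.

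Put $\omega=\sqrt{2E/\lambda}$. The definition of $E$ and the first $n-1$ equations of motion read
\begin{equation}\label{eq:motion}
\omega^2=K\dot\theta^2+\sum_{i<n}\frac{v_i^2}{a},\qquad
\frac{d}{dt}\Big(\frac{v_i}{a}\Big)+c\,\dot\theta^2\,\frac{\sin2\kappa\zeta_i}{2\kappa}=\frac{f_t(x_i,v_i)}{\lambda}.
\end{equation}
For $i\in[1;n-1]$, define $z_i\in\R^2$ by
\begin{equation}\label{eq:z}
z_i\cdot Y(\theta)=\omega\zeta_i,\qquad z_i\cdot Z(\theta)=v_i/a(\theta).
\end{equation}
In particular, $v_i=z_i\cdot Y'(\theta)$. Call a state \emph{locked} if $\theta$ is an integer, $\dot\theta>0$, and every $z_i$ lies in $B$. A \emph{lap} is a time interval over which $\theta$ increases by one. The next lemma is a first-order averaging argument \cite{SVM}. We prove it directly because it must be uniform in $N$ and in the energy.

\begin{lemma}\label{lem:lap}
There are $C,\epsilon_0>0$, independent of $N$, with the following property. Suppose a solution is locked at time $t_1$, with $\omega(t_1)=\omega_1$ and
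\[
\epsilon:=\omega_1^{-1}+b\ell^2+\eta(t_1)\le\epsilon_0.
\]
Then it completes a lap $[t_1,t_2]$ and is locked at $t_2$. During the lap, $\dot\theta>0$ and
\begin{equation}\label{eq:lap}
|\omega-\omega_1|+|\dot\theta-\omega_1|+|\zeta_i|\le C\epsilon,\qquad
\int_{t_1}^{t_2}v_if_t(x_i,v_i)\,dt\ge P'(t_2-t_1)
\end{equation}
for every $i\in[1;n-1]$.
\end{lemma}

\begin{proof}
Consider the maximal interval starting at $t_1$ on which $\theta\le\theta(t_1)+1$, $|\omega-\omega_1|\le1$, and every $z_i$ is within distance one of $B$. All estimates below hold on this interval for small $\epsilon$. Their constants are independent of $N$, $t_1$ and the solution.

By \eqref{eq:z}, $\zeta_i=O(\omega_1^{-1})$ and $v_i=O(1)$ for $i<n$. Thus $K=1+O(\omega_1^{-2})$. The first identity in \eqref{eq:motion} shows that $\dot\theta$ cannot vanish and that
\[
\dot\theta=\omega+O(\omega_1^{-1}).
\]
Since $v_n=\ell g\dot\theta$ and $\ell\le2\pi$, the energy balance \eqref{eq:f} gives
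\[
\dot E=O(1+\ell\omega_1+b\ell^2\omega_1^2),\qquad\text{so}\qquad \dot\omega=\frac{\dot E}{\lambda\omega}=O(\epsilon\omega_1).
\]
Differentiating \eqref{eq:z} and using \eqref{eq:YZ} and \eqref{eq:motion}, we find
\begin{align*}
\dot z_i\cdot Y&=\dot\omega\zeta_i+(\omega-\dot\theta)v_i=O(\epsilon),\\
\dot z_i\cdot Z&=\frac{f_t(x_i,v_i)}{\lambda}+c\,\dot\theta\Big(\omega\zeta_i-\dot\theta\,\frac{\sin2\kappa\zeta_i}{2\kappa}\Big)=\frac{u(v_i)}{\lambda}+O(\epsilon).
\end{align*}
In the second line, the bracket equals $(\omega-\dot\theta)\zeta_i+O(\omega_1|\zeta_i|^3)=O(\omega_1^{-2})$, and $f_t(x_i,v_i)=u(v_i)+O(\eta(t_1)+|\zeta_i|)$. By \eqref{eq:YZ},
\begin{equation}\label{eq:zdot}
\dot z_i=\lambda^{-1}W(\theta)\,u\big(z_i\cdot Y'(\theta)\big)+O(\epsilon).
\end{equation}

The interval has length $O(\omega_1^{-1})$, so $\omega$ and $z_i$ change on it by $O(\epsilon)$. It can therefore end only by completing the lap, and the first estimate in \eqref{eq:lap} follows. Using $dt=(1+O(\epsilon))\,d\theta/\omega_1$ and \eqref{eq:zdot}, we obtain
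\[
z_i(t_2)=z_i(t_1)+\frac{F(z_i(t_1))+O(\epsilon)}{\lambda\omega_1},\qquad
\frac1{t_2-t_1}\int_{t_1}^{t_2}v_if_t(x_i,v_i)\,dt=\Pi(z_i(t_1))+O(\epsilon).
\]
Since $\min_B\Pi>P'$, the second estimate in \eqref{eq:lap} holds for small $\epsilon$.

Finally, by (b) there is $\gamma>0$ such that, at points of $B$ within distance $\gamma$ of a side, the corresponding inward component of $F$ is at least $\gamma$. For small $\epsilon$, the step from such a point moves away from that side. Every step is also shorter than $\gamma$. Hence no side is crossed, and $z_i(t_2)\in B$.
\end{proof}

\begin{remark}\label{rem:open}
Every choice of $\theta=0$, $z_i\in\operatorname{int}B$ and sufficiently large $\omega$ determines a locked state through \eqref{eq:z} and \eqref{eq:motion}. These states form a relatively open subset of $\{x_n=0\}$, on which $v_n>0$ and $\|x\|_\infty<q_x$. The vector field is locally bounded uniformly in time. So all states with $x_n<0$ that are close enough to one of them flow into this subset, whatever the initial time. To show that the plant exhibits a behavior, it thus suffices to treat these locked states, for all large $\omega$ and all large initial times.
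\end{remark}

\subsection{Tracking Error Analysis}
Far from the set point, a joint dissipates the power
\[
D(w):=bw^2+\bt\,w\,\Psi(w/q_v).
\]
More precisely,
\begin{equation}\label{eq:far}
wf_t(\xi,w)\to-D(w)\quad\text{as }|\xi|,t\to\infty,\text{ uniformly for bounded }w.
\end{equation}
The function $D$ is even and nonnegative. Let $\check D$ be its largest convex minorant on $[0,\infty)$.

\begin{theorem}\label{thm:x}
Under Assumptions~\ref{as:plant}--\ref{as:psi}, for every zeroing function,
\begin{equation}\label{eq:Rx}
R_x=\sup\{\nu\ge0:\ \check D(\nu)\le(n-1)P\}.
\end{equation}
For every $0<\nu<R_x$, some plant with $M\in\mathcal M_0$ exhibits $\liminf_{t\to\infty}x_n(t)/t\ge\nu$. In particular:
\begin{itemize}
\item[(i)] if $b=0$, then $R_x=\infty$;
\item[(ii)] if $0<b<b^*$, then $0<R_x\le\sqrt{(n-1)P/b}$;
\item[(iii)] if $b\ge b^*$, then $R_x=0$.
\end{itemize}
\end{theorem}

\begin{proof}
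Let $R$ be the right side of \eqref{eq:Rx}. If $b=0$, then $D(0)=0$ and $D(w)/w\to0$ as $w\to\infty$, so $\check D\equiv0$ and $R=\infty$. If $b>0$, then $bw^2\le\check D(w)\le D(w)$, so $\check D$ is continuous, strictly increasing, and zero at the origin. Thus (i)--(iii) follow from \eqref{eq:Rx} and Lemma~\ref{lem:P}(i). The rest of the proof has two parts.

\textbf{Part I: Upper bound.}
We may assume $b>0$. By \eqref{eq:basic}, $\dot E\le n\bt\,\bv-2bE/m_2$, so every solution has bounded velocity. Fix $\nu>R$ and $P'>P$ with $(n-1)P'<\check D(\nu)$. A supporting line of $\check D$ at $\nu$ has slope $k_0>0$, and
\[
D(w)\ge\check D(\nu)+k_0(|w|-\nu)\qquad\text{for all }w.
\]
Fix a solution and $j\in[1;n]$. With $U$ from Lemma~\ref{lem:P}(iii), the function $S=E+\sum_{i\ne j}U(x_i)$ is bounded. By \eqref{eq:far} and $\eta(t)\to0$, there are $T$ and $X\ge|x_j(T)|$ such that
\[
\dot S\le\check D(\nu)-D(v_j)\le-k_0(|v_j|-\nu)\qquad\text{whenever }t\ge T\text{ and }|x_j|\ge X.
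\]
If $t>T$ and $|x_j(t)|>X$, integrate from the last earlier time at which $|x_j|=X$. This gives
\[
|x_j(t)|\le X+\nu t+2\sup|S|/k_0.
\]
Hence $R_x\le\nu$, and therefore $R_x\le R$.

\textbf{Part II: Lower bound.}
Let $0<\nu<R$. Then $\check D(\nu)<(n-1)P$; for $b=0$ this uses $P>0$. The value $\check D(\nu)$ is the infimum of $\int D(\nu g)$ over nonnegative step functions $g$ of mean one. The Fej\'er means of such a step function are positive trigonometric polynomials of mean one, and they converge to it boundedly almost everywhere. We can therefore choose such a polynomial $g$, a number $P'\in(0,P)$, and $\gamma>0$ with
\begin{equation}\label{eq:margin}
\int D(\tilde\nu g)\le(n-1)P'-2\gamma\qquad\text{for all }\tilde\nu\in[\nu,\nu+\gamma].
\end{equation}
By \eqref{eq:far}, there are $X,T$ such that $wf_t(x_n,w)\ge-D(w)-\gamma$ whenever $x_n\ge X$, $t\ge T$ and $|w|\le(\nu+\gamma)\max g+1$.

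Use the plant \eqref{eq:M} with these $P'$ and $g$, and with $\lambda=1$. By increasing $N$ and $T$, we can make
\[
\bar\epsilon:=\ell/\nu+b\ell^2+\eta(T)
\]
as small as needed. Start at a time $t_0\ge T$ from a locked state with $\theta=0$ and $\ell\omega>\nu+1$. Let $\nu_k$ be the value of $\ell\omega$ at $\theta=k$, where $x_n=k\ell$. We show by induction that $\theta=k$ is reached in a locked state with $\nu_k\ge\nu$.

Suppose this holds up to $k$. Lemma~\ref{lem:lap} applies with $\epsilon\le\bar\epsilon$. It shows that the next state is locked, that $|\nu_{k+1}-\nu_k|\le C\ell\bar\epsilon$, and that $v_n=\nu_kg(\theta)+O(\ell\bar\epsilon)$ during the lap. For small $\bar\epsilon$, one of the following cases completes the induction.

\textbf{Case I.} If $k\ell<X$, summing the increments gives $\nu_{k+1}\ge\nu+1-C(X+2\pi)\bar\epsilon\ge\nu$.

\textbf{Case II.} If $\nu_k>\nu+\gamma$, then $\nu_{k+1}\ge\nu+\gamma-C\ell\bar\epsilon\ge\nu$.

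\textbf{Case III.} If $k\ell\ge X$ and $\nu_k\le\nu+\gamma$, then by \eqref{eq:lap} and \eqref{eq:margin} the mean of $\dot E$ over the lap is at least
\[
(n-1)P'-\int D(\nu_kg)-\gamma-O(\bar\epsilon)\ge\gamma-O(\bar\epsilon)>0.
\]
Thus $\nu_{k+1}>\nu_k$.

Every lap advances $x_n$ by $\ell$ in time at most $\ell/(\nu-C\ell\bar\epsilon)$. Hence $\liminf x_n(t)/t\ge\nu-C\ell\bar\epsilon$. Since $\nu<R$ was arbitrary and $C$ does not depend on $N$, every rate below $R$ is reached. Remark~\ref{rem:open} supplies the open set of initial states.
\end{proof}

By \eqref{eq:lap}, the first $n-1$ joints in this construction never leave their position funnels. The escaping joint is the only one whose position reveals the failure.

\begin{remark}\label{rem:sat}
For a saturation function, every solution is bounded, by the standard energy argument for saturated PD control \cite{ZS}. Indeed, $f(\xi,\cdot)$ is then nonincreasing, $U(\xi)=-\int_0^\xi f(s,0)\,ds$ is nonnegative and radially unbounded, and $\eta$ decays exponentially. The function $S=1+E+\sum_iU(x_i)$ satisfies $\dot S\le\eta(t)\sqrt{2nS/m_1}$, so it is bounded. In the present setting, it is thus saturation that contains the error for every plant.
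\end{remark}

\subsection{Kinetic Energy Analysis}
Without friction, no zeroing function bounds the position for all plants. A sufficiently heavy tail does, however, bound the velocity.

\begin{theorem}\label{thm:E}
Let Assumptions~\ref{as:plant}--\ref{as:psi} hold with $b=0$. Let $\Psi$ be a zeroing function for which $L=\lim_{s\to\infty}s\Psi(s)\in[0,\infty]$ exists. Then
\begin{equation}\label{eq:RE}
R_E=\bt q_v\max\{0,\ (n-1)\Lambda-L\}.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] if $L>(n-1)\Lambda$, every solution of every plant has bounded velocity;
\item[(ii)] if $L<(n-1)\Lambda$ and $0<\Gamma<R_E$, there is $M\in\mathcal M_0$ such that, for every $\lambda>0$, the plant with inertia $\lambda M$ exhibits $\liminf_{t\to\infty}E(t)/t\ge\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
For $|w|>\bv$, we have $-wf_t(\xi,w)=\bt|w|\Psi(s)$, where $s=|w+\bv\,\Psi(\xi/\rho_x)|/\rho_v$. Consequently,
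\begin{equation}\label{eq:tail}
-wf_t(\xi,w)\to\bt q_vL\quad\text{as }|w|,t\to\infty,\text{ uniformly in }\xi.
\end{equation}

\textbf{Part I: Upper bound.}
By \eqref{eq:basic} and Lemma~\ref{lem:P}(ii), each joint satisfies $v_if_t(x_i,v_i)\le\bt q_v\Lambda+\bv\,\eta(t)$. Some joint has speed at least $\sqrt{2E/(nm_2)}$. By \eqref{eq:tail}, for every real $L'<L$ there are $E_0$ and $T\ge t_0$ such that
\[
\dot E\le\bt q_v\big((n-1)\Lambda-L'\big)\qquad\text{whenever }E\ge E_0\text{ and }t\ge T.
\]
It follows that, for $t\ge T$,
\[
E(t)\le\max\{E_0,E(T)\}+\bt q_v\max\{0,(n-1)\Lambda-L'\}\,(t-T).
\]
This proves (i) and the upper bound in \eqref{eq:RE}.

\textbf{Part II: Lower bound.}
Let $0<\Gamma<\bt q_v((n-1)\Lambda-L)$. By Lemma~\ref{lem:P}(ii), we can choose $P'\in(0,P)$ with $(n-1)P'-\bt q_vL>\Gamma$. Use \eqref{eq:M} with $N=1$, $g\equiv1$ and any $\lambda>0$. At any locked state with $\omega$ and $t$ sufficiently large, Lemma~\ref{lem:lap} applies, and $v_n=2\pi\dot\theta$ is large throughout the lap. By \eqref{eq:lap} and \eqref{eq:tail}, the mean of $\dot E$ over the lap is at least $\Gamma$. The next locked state thus has a larger $\omega$, and the argument repeats indefinitely.

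The ends $t_k$ of the laps satisfy $E(t_k)\ge E(t_0)+\Gamma(t_k-t_0)$. They tend to infinity because the solution is global. The duration of a lap and the change of $\omega$ within it are bounded uniformly in $k$. Hence $\liminf E(t)/t\ge\Gamma$, and Remark~\ref{rem:open} completes the proof.
\end{proof}

\begin{remark}
The feasibility conditions of \cite{DJ} do not exclude the plants in Theorem~\ref{thm:E}(ii). The Stage~I condition does not involve the plant. With zero disturbance bound, the Stage~II condition is
\[
\underline m\,\bt\ \ge\ \sup\|M^{-1}V\|_\infty+\mu_v(p_v-q_v)+\overline a_r,
\]
where, for diagonal $M$, $\underline m$ is a lower bound on the diagonal entries of $M^{-1}$. Take the supremum over any fixed bounded set of velocities, and fix any acceleration bound $\overline a_r$. Replacing $M$ by $\lambda M$ leaves the right side unchanged and divides $\underline m$ by $\lambda$. The condition therefore holds for small $\lambda$. A single kick can thus send a feasible plant to unbounded speed.
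\end{remark}

\subsection{Restoring Containment}
The runaway persists because the vibrating joints do not know that another joint has escaped. Consider instead
\begin{equation}\label{eq:gate}
\tau_i=-\bt\,\Psi\Big(\frac{v_i-\chi\,v_{r,i}}{\rho_v(t)}\Big),\qquad
\chi=\min\Big\{1,\max\big\{0,\ 2-\max\{\|\varepsilon_x\|_\infty,\|\varepsilon_v\|_\infty\}\big\}\Big\},
\end{equation}
with $v_r,\varepsilon_x,\varepsilon_v$ as in \eqref{eq:con}. This law is model-free and coincides with \eqref{eq:con} inside the funnels. It still satisfies $|\tau_i|\le\bt$, and $\tau_i\to0$ as $|v_i|\to\infty$.

\begin{proposition}\label{prop:fix}
Let Assumptions~\ref{as:plant}--\ref{as:psi} hold. Suppose that $b>0$, or that $\Psi'(0)>0$ and $\Psi>0$ on $(0,\infty)$. Then every solution of \eqref{eq:sys}, \eqref{eq:gate} is bounded. If instead $\chi$ is switched permanently from $1$ to $0$ at the first funnel violation, every solution with a violation converges exponentially to rest at a finite position.
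\end{proposition}

\begin{proof}
Outside the compact set $\mathcal K=\{\|x\|_\infty\le2p_x,\ \|v\|_\infty\le\bv+2p_v\}$, we have $\chi=0$. Whenever $\chi=0$,
\[
\dot E=-\sum_i\big(bv_i^2+\bt\,v_i\Psi(v_i/\rho_v)\big)\le0.
\]
Thus $E\le E_1$ for some $E_1$. Since $q_v\le\rho_v\le p_v$, the hypothesis gives $\gamma>0$ such that $\dot E\le-2\gamma E$ whenever $\chi=0$ and $E\le E_1$. On each time interval with $\chi=0$, the path therefore has length at most $\sqrt{2E_1/m_1}/\gamma$. This bounds every excursion from $\mathcal K$. For the permanent switch, the same estimate holds on the whole interval after the violation.
\end{proof}

\section{Case Studies}\label{sec:case}
We evaluate the formulas for the two manipulator tunings in \cite[Sections~4.1--4.2]{DJ}, with the zeroing function $\Psi(s)=2s/(1+s^2)$. Here $L=2$ and $D(w)\le bw^2+2\bt q_v$. The minimum of $\Psi'$ is $-\frac14$, attained at $s=\sqrt3<r$, so $b^*=\bt/(4q_v)$. The values in Table~\ref{tab} are worst cases over the inertia matrix. They are not predictions for the two physical robots.

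\begin{table}[h]
\centering
\caption{Worst-case behavior for two controller tunings, both with $\bv=6$ rad/s.}
\label{tab}
\begin{tabular}{lcc}
\toprule
& $n=2$, $\bt=10$, $q_v=0.02$ & $n=7$, $\bt=8$, $q_v=0.1$\\
\midrule
Critical tail $(n-1)\Lambda$ & $\ge299$ & $\ge354$\\
$R_E$ for $b=0$ (W) & $\ge59.4$ & $\ge281.6$\\
Critical friction $b^*$ (N\,m\,s/rad) & $125$ & $20$\\
$R_x$ for $b=0.1$ (rad/s) & $>18$ & $>38$\\
\bottomrule
\end{tabular}
\end{table}

For the last row, evaluate $J$ at $\xi=q_x$. The pair $(w_-,w_+)=(-5.98,18)$ gives $P>34$ for the first tuning, and $(-5.9,15)$ gives $P>24.6$ for the second. Formula \eqref{eq:Rx} and $\check D\le D$ then give the stated bounds. With this friction, a joint can therefore keep turning at more than three and six times the nominal speed limit, respectively. Friction at the critical level $b^*$ would absorb the full torque at only $0.08$ and $0.4$ rad/s.

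\section{Conclusion}
For set-point control of identically controlled joints without gravity or persistent disturbance, we determined the worst-case escape rate under a zeroing transformation. It is positive exactly when the viscous friction is below $b^*$. Without friction, a tail $L/s$ bounds the velocity of every plant if $L>(n-1)\Lambda$, and fails for some plant if $L<(n-1)\Lambda$. Boundedness at $L=(n-1)\Lambda$ is not decided here. For nondegenerate transformations, a shared gate removes the runaway and leaves the controller unchanged inside the funnels.

The extremal inertia matrices are diagonal, periodic and analytic. We have not bounded their condition numbers or realized them as serial arms, and the exact rates within those narrower classes remain open.

\end{document}
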